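# Relaxed Mann Iterations with Memory for General Systems of Variational Inequalities beyond Accretivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a relaxed Mann iteration whose Mann term averages all earlier iterates. In a uniformly convex Banach space with a uniformly Gateaux differentiable norm, we prove its strong convergence for countable families of self-mappings that have a common fixed point and satisfy
$$\|Tx-Ty\|^\nu\le\|x-y\|^\nu+\kappa^\nu(\|x-Tx\|+\|y-Ty\|)^\nu ,$$
where $1<\nu\le2$ and $\kappa$ is sufficiently small. The conclusion fails for $\nu=1$.

We apply this to the common solution problem of Ceng, Al-Mazrooei, Abdou, and Latif on a sunny nonexpansive retract. Its operators need no longer be accretive. It suffices that each is $L$-Lipschitz and that its sum with the normal cone satisfies an inverse strong accretivity inequality of order $\nu$ with modulus $-\eta\le0$, where $\eta L^{\nu-1}<1$. The method uses resolvents with fixed parameters. In $\nu$-uniformly smooth spaces, each resolvent can be replaced by a fixed number of explicit steps.

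## 1. Introduction

Throughout, $X$ is a real smooth Banach space with normalized duality mapping $J$, $C\subset X$ is nonempty, closed, and convex, and $1<\nu\le2$. For $s>1$, put $J_sx=\|x\|^{s-2}Jx$, with $J_s0=0$. An operator $A$, possibly set-valued, is called

(i) *inverse strongly accretive* if $\langle\xi-\xi',J(x-x')\rangle\ge\alpha\|\xi-\xi'\|^2$ for some $\alpha>0$;

(ii) *accretive* if $\langle\xi-\xi',J(x-x')\rangle\ge0$;

(iii) *$\eta$-cohypoaccretive of order $\nu$*, where $\eta\ge0$, if
$$\langle\xi-\xi',J_\nu(x-x')\rangle\ge-\eta\|\xi-\xi'\|^\nu. \tag{1}$$

Each inequality is required for all $\xi\in Ax$ and $\xi'\in Ax'$, and each property implies the next.

For $x\in C$, let
$$N_C(x)=\{\xi\in X:\langle\xi,J(y-x)\rangle\le0\ \ \forall y\in C\}.$$
The operator $N_C$ is accretive. For $A:C\to X$, the zeros of $A+N_C$ form the solution set $\mathrm{VI}(C,A)$ of the variational inequality for $A$.

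Suppose that $\Pi_C$ is a sunny nonexpansive retraction of $X$ onto $C$. Given $B_1,B_2:C\to X$ and $\mu_1,\mu_2>0$, the general system of variational inequalities (GSVI) of Cai and Bu [2] asks for $x,y\in C$ with
$$0\in\mu_1B_1y+x-y+N_C(x),\qquad 0\in\mu_2B_2x+y-x+N_C(y).$$
The first components of its solutions are the fixed points of $G=\Pi_C(I-\mu_1B_1)\Pi_C(I-\mu_2B_2)$.

For $A_i:C\to X$ and $S_i:C\to C$, Ceng et al. [1] considered
$$F=\mathrm{Fix}(G)\cap\bigcap_{i\ge0}\mathrm{Fix}(S_i)\cap\bigcap_{i\ge0}\mathrm{VI}(C,A_i). \tag{2}$$
Given a contraction $f:C\to C$ with coefficient $\rho<1$, they approximated the point $q\in F$ satisfying
$$\langle q-f(q),J(q-p)\rangle\le0,\qquad\forall p\in F. \tag{3}$$

**Theorem 1** (see [1, Theorem 24]). *Let $X$ be uniformly convex and 2-uniformly smooth, and let $F\neq\emptyset$. Let $A_i,B_1,B_2$ be inverse strongly accretive, with each step $\lambda_i,\mu_1,\mu_2$ less than the corresponding modulus divided by the squared smoothness constant. Let the $S_n$ be nonexpansive, with summable variation on bounded sets and a limit whose fixed point set is $\bigcap_n\mathrm{Fix}(S_n)$. Let $W_n$ be the $W$-mappings of the family $\Pi_C(I-\lambda_iA_i)$, and put*
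$$y_n=\beta x_n+\gamma_nW_nx_n+\delta_nS_nGx_n,\qquad x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)y_n,$$
*where $0<\beta<1$ and $\beta+\gamma_n+\delta_n=1$. Assume that $\sum\alpha_n=\infty$, that eventually $\alpha_n\le1-\rho$, that $\gamma_n,\delta_n$ have positive lower limits, and that the increments of $\alpha_n,\delta_n$ tend to zero. Then $x_n\to q$ if and only if $\alpha_n(f(x_n)-x_n)\to0$.*

Unless $f(q)=q$, this criterion means that $\alpha_n\to0$.

For nonexpansive families, Aoyama and Toyoda [3] later obtained strong convergence of a Halpern iteration in uniformly convex spaces with a uniformly Gateaux differentiable norm. They require of $\{\alpha_n\}$ only that $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Such results pass to viscosity schemes by a theorem of Suzuki [4]. Lipschitz pseudocontractions can be treated with vanishing steps [5]. All these results remain within the accretive class.

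Beyond that class, the closest work concerns Hilbert spaces and $\nu=2$, where (1) is cohypomonotonicity [6–8]. Alacaoglu et al. [9] reach the range $\eta L<1$ for $L$-Lipschitz operators. In that setting, resolvents with large parameters are nonexpansive. For $\nu<2$, there may be no nonexpansive resolvent at all (Example 12), and we know of no earlier strong convergence theorem for this class, even in Hilbert space.

To treat it, we call $T:C\to C$ *$(\nu,\kappa)$-nonexpansive* if
$$\|Tx-Ty\|^\nu\le\|x-y\|^\nu+\kappa^\nu\big(\|x-Tx\|+\|y-Ty\|\big)^\nu,\qquad\forall x,y\in C. \tag{4}$$
No continuity is assumed. We show that a Mann term with slowly decaying memory absorbs the last term of (4) when $\kappa$ is small. This gives a convergence theorem for countable families (Theorem 9) and a method for (2)–(3) without accretivity (Theorem 11).

Several ingredients come from earlier work. Averaging over the whole past goes back to Mann [10]; see also [11]. Our regrouping of two averages is a transport argument in the spirit of Bravo and Cominetti [12]. Comparison with a concave modulus is familiar from nonlocal diffusion equations [13]. We also use the minimization method of Reich [14] and Takahashi and Ueda [15], Pierra's device of one variable per constraint [16], and the extragradient correction of Solodov and Svaiter [17].

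## 2. Preliminaries

The first two lemmas are standard.

**Lemma 2** (see [18]).

(i) *For $s>1$ and $x,y\in X$,*
$$\|x\|^s+s\langle y,J_sx\rangle\le\|x+y\|^s\le\|x\|^s+s\langle y,J_s(x+y)\rangle.$$

(ii) *If the norm is uniformly Gateaux differentiable, then $x\mapsto\langle y,J_\nu x\rangle$ is uniformly continuous on bounded sets for each $y$.*

(iii) *If $\Pi_C$ exists, then $v=\Pi_Cx$ if and only if $v\in C$ and $x-v\in N_C(v)$.*

**Lemma 3** (see [19]).

(i) *If $X$ is uniformly convex, then for each ball there is a continuous, strictly increasing, convex function $g$ with $g(0)=0$ such that*
$$\|tx+(1-t)y\|^\nu\le t\|x\|^\nu+(1-t)\|y\|^\nu-t(1-t)g(\|x-y\|)$$
*for all $x,y$ in that ball and $t\in[0,1]$.*

(ii) *If $X$ is $\nu$-uniformly smooth, then there is $c_X>0$ such that*
$$\|x+y\|^\nu\le\|x\|^\nu+\nu\langle y,J_\nu x\rangle+c_X\|y\|^\nu,\qquad\forall x,y\in X.$$

We next define the memory. Fix $\beta\in(0,1)$. Put $\ell(t)=1+\ln t$ and
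$$\pi_0=\frac12,\qquad \tau_k=\frac1{2k\,\ell(k)^2},\qquad\pi_k=\tau_k-\tau_{k+1}\quad(k\ge1).$$
Then
$$\sum_{k\ge0}\pi_k=1,\qquad\sum_{k\ge1}k\pi_k=\sum_{k\ge1}\tau_k\le1,\qquad\pi_k\ge\frac1{2(k+1)^2\ell(k+1)^2}. \tag{5}$$

For a sequence $\{v_n\}$ that is bounded as $n\to-\infty$, write
$$\bar v_n=\sum_{k\ge0}\pi_kv_{n-k}.$$
A sequence starting at $n=0$ is extended by $v_n=v_0$ for $n<0$, so that $\bar v_n$ is a finite convex combination.

With $\Delta_n(r)=v_n-v_{n-r}$, we have
$$\bar v_n-\bar v_{n-r}=\Big(\pi_0-\sum_{k=1}^r\pi_k\Big)\Delta_n(r)+\sum_{k=1}^r\pi_k\big[\Delta_n(r+k)+\Delta_{n-k}(r-k)\big]+\sum_{k>r}\pi_k\Delta_{n-k}(r). \tag{6}$$
Indeed, the bracket equals $\Delta_n(r)+\Delta_{n-k}(r)$. All coefficients in (6) are nonnegative. They define the order-preserving operator
$$\mathcal MW(r)=W(r)+\sum_{k=1}^r\pi_k\big[W(r+k)+W(r-k)-2W(r)\big].$$

For a real sequence, put $\widehat a_n=a_n+\beta\sum_{k\ge1}\tau_ka_{n-k}$. Since $\tau_1=1-\pi_0$,
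$$\widehat a_{n+1}-\widehat a_n=a_{n+1}-\beta\bar a_n-(1-\beta)a_n. \tag{7}$$

Finally, for $\epsilon>0$, let
$$c(\epsilon)=\inf_{r\ge1}\frac{r^\epsilon}{24\,\ell(3r)^4}\in(0,1).$$
This is nondecreasing in $\epsilon$.

**Lemma 4.** *Let $1<\theta<s$ and $H_1,H_2\ge0$. Let $W:\{0,1,\dots\}\to[0,\infty)$ be bounded, with $W(0)=0$ and*
$$W(r)^s\le(\mathcal MW(r))^s+H_1+H_2W(r)^{s-s/\theta},\qquad r\ge1.$$
*Then*
$$W(1)\le2\Big(\frac{2H_1}{c(s-1)}\Big)^{1/s}+2\Big(\frac{2H_2}{c(s/\theta-1)}\Big)^{\theta/s}.$$

*Proof.* Let $\phi(t)=t+\int_0^t\ell(1+x)^{-1}dx$, so that $t\le\phi(t)\le2t$. On $[0,2r]$ we have $-\phi''\ge1/(3r\ell(3r)^2)$. By (5), $k^2\pi_k\ge1/(8\ell(3r)^2)$ for $1\le k\le r$. Hence
$$\Gamma(r):=\phi(r)-\mathcal M\phi(r)\ge\frac1{24\,\ell(3r)^4},$$
and so $\phi(r)^\epsilon\Gamma(r)\ge c(\epsilon)$.

Assume $W\not\equiv0$. The ratio $W/\phi$ attains its maximum $m>0$ at some $r\ge1$. At this point $\mathcal MW(r)\le m(\phi(r)-\Gamma(r))$, and therefore
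$$m^s\phi(r)^{s-1}\Gamma(r)\le H_1+H_2(m\phi(r))^{s-s/\theta}.$$
One of the two terms on the right is at least half of the left side. Thus $c(s-1)m^s\le2H_1$ or $c(s/\theta-1)m^{s/\theta}\le2H_2$. Since $W(1)\le2m$, the lemma follows. □

**Lemma 5.** *Let $0\le t_n\le1-\beta$ and $\zeta_n\ge0$, and suppose that*
$$\sum_{n=l}^m\zeta_n\le\varepsilon\Big(1+\sum_{n=l}^mt_n\Big),\qquad j\le l\le m\le N.$$

(i) *For $0<b\le1$ and $j\le m\le N$,*
$$\sum_{n=j}^m\zeta_n\prod_{k=n+1}^m(1-bt_k)\le\varepsilon(1+1/b).$$

(ii) *Let $\{a_n\}_{n\le N+1}$ be bounded, with $a_n\le M$ for $n\le j$ and*
$$a_{n+1}\le\beta\bar a_n+(1-\beta-t_n)a_n+t_nM+\zeta_n,\qquad j\le n\le N.$$
*Then $a_{N+1}\le M+K_\beta\varepsilon$, where $K_\beta$ depends only on $\beta$.*

*Proof.* (i) The products $\omega_n$ are nondecreasing in $n$ and at most $1$. Summation by parts gives $\sum\omega_n\zeta_n\le\varepsilon(1+\sum\omega_nt_n)$. The sum $\sum b\omega_nt_n$ telescopes and is at most $1$.

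(ii) Put $b_n=0$ for $n\le j$ and
$$b_{n+1}=\beta\bar b_n+(1-\beta-t_n)b_n+\zeta_n,\qquad j\le n\le N.$$
Then $a_n\le M+b_n$ and $b_{n+1}\ge\beta b_n/2\ge0$. Let $B=\max_{n\le N+1}b_n$. Choose $k_0$ with $\sum_{k>k_0}\tau_k\le1/2$ and put $K_0=2(2/\beta)^{k_0}$. Then $\widehat b_n\le K_0b_n+B/2$.

By (7), $\widehat b_{n+1}=\widehat b_n-t_nb_n+\zeta_n$. Consequently,
$$\widehat b_{n+1}-B/2\le(1-t_n/K_0)(\widehat b_n-B/2)+\zeta_n.$$
Since $\widehat b_j=0$ and $b_n\le\widehat b_n$, part (i) gives $B\le B/2+(1+K_0)\varepsilon$. Take $K_\beta=2(1+K_0)$. □

## 3. Mann Iterations with Memory and Their Stability

Put
$$s_0=\frac{1+\nu}2,\qquad\kappa_1=\frac{\beta(1-\beta)\,c(s_0-1)}{32}.$$
In this section, $T:C\to C$ is $(\nu,\kappa)$-nonexpansive with $\kappa\le\kappa_1$, and $p\in\mathrm{Fix}(T)$.

Inequality (4) remains true when $\nu$ is replaced by any $s\in[1,\nu]$. Taking $s=1$ and $y=p$, and using $\kappa\le1/3$, we get
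$$\|x-Tx\|\le3\|x-p\|,\qquad\|Tx-p\|\le2\|x-p\|. \tag{8}$$

We consider sequences in $C$ that satisfy
$$u_{n+1}=\beta\bar u_n+t_ny_n+(1-\beta-t_n)Tu_n, \tag{9}$$
where $y_n\in C$ and $0\le t_n\le1-\beta$. Write $e_n=\|u_n-Tu_n\|$. The following estimate is the basis of the paper.

**Lemma 6.** *Let $s_0\le s\le\nu$ and $1<\theta<s$. Suppose that (9) holds and $\|y_n-p\|\le D$ for $j\le n\le N$, and that $\|u_n-p\|\le D$ for all $n\le N$. Then*
$$\sum_{n=j}^Ne_n^s\le KD^s\Big(1+\sum_{n=j}^Nt_n^\theta\Big),$$
*where $K$ depends only on $\beta,\nu,s,\theta$.*

*Proof.* By translation and scaling, assume $p=0$ and $D=1$. Put $v_n=u_n$ for $j\le n\le N+1$, and $v_n=0$ for $n<j$. Within this proof, put $e_n=0$ for $n<j$. By (8), $\|v_n\|\le2$.

For all $n\le N$,
$$v_{n+1}=\beta\bar v_n+(1-\beta)Tv_n+h_n, \tag{10}$$
where $h_n=0$ for $n<j-1$, $\|h_{j-1}\|\le1$, and $\|h_n\|\le3t_n+\tau_{n-j+1}\le4$ for $n\ge j$. Thus the sequence norms of $h$ satisfy
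$$\|h\|_\theta\le2+3\Big(\sum_{n=j}^Nt_n^\theta\Big)^{1/\theta},\qquad\|h\|_s^s\le4\|h\|_\theta^\theta. \tag{11}$$

Define
$$W(r)=\Big(\sum_{n\le N+1}\|\Delta_n(r)\|^s\Big)^{1/s},\qquad E=\Big(\sum_{n\le N}e_n^s\Big)^{1/s}.$$
The function $W$ is bounded, and $W(k)\le kW(1)$. From (10),
$$(1-\beta)e_n\le\|\Delta_{n+1}(1)\|+\sum_{k\ge1}\pi_k\|\Delta_n(k)\|+\|h_n\|. \tag{12}$$
Hence, by (5),
$$(1-\beta)E\le2W(1)+\|h\|_s. \tag{13}$$

Next, subtract (10) at $n-r$ from (10) at $n$. Lemma 2(i), convexity, and (4) give
$$\begin{aligned}\|\Delta_{n+1}(r)\|^s\le{}&\beta\|\bar v_n-\bar v_{n-r}\|^s+(1-\beta)\|\Delta_n(r)\|^s+\kappa^s(e_n+e_{n-r})^s\\&+s\|\Delta_{n+1}(r)\|^{s-1}(\|h_n\|+\|h_{n-r}\|).\end{aligned} \tag{14}$$
Sum over $n\le N$. By (6) and Minkowski's inequality, the first term contributes at most $\beta(\mathcal MW(r))^s$. In the last term, use $\|\Delta_{n+1}(r)\|^{s-1}\le4\|\Delta_{n+1}(r)\|^{s-s/\theta}$ and Hölder's inequality. We obtain
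$$W(r)^s\le(\mathcal MW(r))^s+\frac{(2\kappa E)^s}\beta+\frac{16}\beta\|h\|_\theta W(r)^{s-s/\theta}.$$

Lemma 4 now yields
$$W(1)\le\frac{8\kappa E}{\beta\,c(s_0-1)}+K'\|h\|_\theta^{\theta/s}\le\frac{1-\beta}4E+K'\|h\|_\theta^{\theta/s}, \tag{15}$$
with $K'$ depending only on $\beta,s,\theta$. Substitute (15) into (13), absorb the term containing $E$, and apply (11). □

Let $K_1$ be the constant of Lemma 6 for $s=\nu$ and $\theta=s_0$. Define
$$\kappa_0=\kappa_0(\nu,\beta)=\min\{\kappa_1,(4K_\beta K_1)^{-1/\nu}\}. \tag{16}$$

**Proposition 7.** *Let $\kappa\le\kappa_0$ and let $\{D_n\}$ be positive and nondecreasing. Suppose that (9) holds and $\|y_n-p\|\le D_n$ for $n\ge j$, and that $\|u_n-p\|\le D_j$ for $n\le j$. Then:*

(I) *$\|u_{n+1}-p\|\le2D_n$ for all $n\ge j$;*

(II) *if $t_n\to0$, then $\|u_{n+1}-u_n\|/D_n\to0$ and $e_n/D_n\to0$.*

*Proof.* (I) Let $N\ge j$, and suppose inductively that $\|u_n-p\|\le2D_N$ for $n\le N$. By (4), the numbers $a_n=\|u_n-p\|^\nu$ satisfy the recursion of Lemma 5(ii) with $M=D_N^\nu$ and $\zeta_n=(\kappa e_n)^\nu$. By Lemma 6, we may take $\varepsilon=4K_1\kappa^\nu D_N^\nu$. Thus $a_{N+1}\le2D_N^\nu\le(2D_N)^\nu$.

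(II) Put
$$W(r)=\limsup_n\frac{\|u_{n+1}-u_{n+1-r}\|}{D_n}\le4,\qquad E=\limsup_n\frac{e_n}{D_n}\le6.$$
For $n\ge j$, the sequence $\{u_n\}$ satisfies (10) with $h_n=t_n(y_n-Tu_n)=o(D_n)$.

Divide (12) by $D_n$ and (14), with $s=\nu$, by $D_n^\nu$, and take upper limits. The monotonicity of $D_n$ controls the shifted terms, and Fatou's lemma applies to the series in (6) and (12). We get
$$(1-\beta)E\le2W(1),\qquad W(r)^\nu\le(\mathcal MW(r))^\nu+\beta^{-1}(2\kappa E)^\nu.$$
As in (15), Lemma 4 gives $W(1)\le(1-\beta)E/4$. Therefore $W(1)=E=0$. □

A *mean* is a positive linear functional $\mathfrak m$ on $\ell^\infty$ with $\mathfrak m(1)=1$.

**Proposition 8.** *Let $X$ be uniformly convex with a uniformly Gateaux differentiable norm, and let $\kappa\le\kappa_0$. Let $\{x_n\}\subset C$ be bounded, and let $\mathfrak m$ be a mean with $\mathfrak m(\|x_n-Tx_n\|)=0$. Then $\Psi(z)=\mathfrak m(\|x_n-z\|^\nu)$ has a unique minimizer $z_*$ on $C$. It satisfies $Tz_*=z_*$ and*
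$$\mathfrak m\big(\langle z-z_*,J_\nu(x_n-z_*)\rangle\big)\le0,\qquad\forall z\in C. \tag{17}$$
*Moreover, $\mathrm{Fix}(T)$ is convex.*

*Proof.* The function $\Psi$ is continuous, convex, and coercive. By Lemma 3(i), every minimizing sequence is Cauchy. Hence $z_*$ exists, is unique, and is the limit of every minimizing sequence.

For $z_t=z_*+t(z-z_*)$ with $0<t\le1$, minimality and Lemma 2(i) give $\mathfrak m(\langle z-z_*,J_\nu(x_n-z_t)\rangle)\le0$. Letting $t\to0$ and using Lemma 2(ii), we obtain (17).

Applying $\mathfrak m$ to (4) for the pairs $(x_n,z)$ gives
$$\Psi(Tz)\le\Psi(z)+\|z-Tz\|^\nu,\qquad z\in C.$$
Run (9) with $u_0=z_*$, $y_n\equiv z_*$, and $t_n\equiv t\in(0,1-\beta]$. By Proposition 7(I), the iterates are bounded independently of $t$. The numbers $\psi_n=\Psi(u_n)-\Psi(z_*)\ge0$ vanish for $n\le0$ and satisfy
$$\psi_{n+1}\le\beta\bar\psi_n+(1-\beta-t)\psi_n+e_n^\nu.$$
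Summing and using Lemma 6, we find
$$t\sum_{n=0}^{N-1}\psi_n\le\sum_{n=0}^{N-1}e_n^\nu\le K(1+Nt^{s_0}),$$
with $K$ independent of $t$ and $N$. Taking $N\ge t^{-s_0}$ produces an index $n$ with $\psi_n+e_n^\nu\le4Kt^{s_0-1}$.

As $t\to0$, we thus obtain a minimizing sequence $\{z_k\}$ with $z_k-Tz_k\to0$. It converges to $z_*$. Applying (4) to $(z_k,z_*)$ gives $\|z_*-Tz_*\|\le\kappa\|z_*-Tz_*\|$, so $Tz_*=z_*$.

Finally, let $p,p'\in\mathrm{Fix}(T)$ and $0<t<1$. Choose $\lambda\in(0,1)$ with $\lambda t^{\nu-1}=(1-\lambda)(1-t)^{\nu-1}$. The derivative of $\lambda\|p-\cdot\|^\nu+(1-\lambda)\|p'-\cdot\|^\nu$ vanishes at $(1-t)p+tp'$. Applying the first part to a mean supported on two indices shows that this point is fixed. □

## 4. Relaxed Mann Iterations with Memory and Their Convergence Criteria

We now state the main result. Each mapping has its own auxiliary sequence, and these sequences are coupled through their average.

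**Theorem 9.** *Let $C$ be a nonempty closed convex subset of a uniformly convex Banach space with a uniformly Gateaux differentiable norm. Let $1<\nu\le2$, $0<\beta<1$, and $0\le\kappa\le\kappa_0(\nu,\beta)$. Let $T_0,T_1,\ldots:C\to C$ be $(\nu,\kappa)$-nonexpansive with $F=\bigcap_i\mathrm{Fix}(T_i)\ne\emptyset$. Let $f:C\to C$ be a contraction with coefficient $\rho\in[0,1)$, and let $w_i>0$ with $\sum_iw_i=1$.*

*Put $T_{i,n}=T_i$ for $i\le n$, and $T_{i,n}=I$ for $i>n$. Starting from $u_0^i=x_0\in C$, define*
$$\begin{aligned}u_{n+1}^i&=\alpha_nf(x_n)+\beta\bar u_n^i+\gamma_nx_n+\delta_nT_{i,n}u_n^i,\\ x_{n+1}&=\sum_{i\ge0}w_iu_{n+1}^i,\end{aligned} \tag{18}$$
*where $\alpha_n,\gamma_n,\delta_n\ge0$ and $\alpha_n+\beta+\gamma_n+\delta_n=1$. Assume:*

(i) *$\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;*

(ii) *$\alpha_n=o(\gamma_n)$, and $\gamma_n^\theta=O(\alpha_n)$ for some $\theta\in(1,\nu)$.*

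*Then (3) has a unique solution $q\in F$, and $x_n\to q$ strongly.*

Every sequence $\{\alpha_n\}\subset[0,1-\beta]$ satisfying (i) can be used, with $\gamma_n=\min\{\alpha_n^{1/\theta},1-\beta-\alpha_n\}$. Each step is finite, because the points $u_{n+1}^i$ with $i>n$ coincide.

*Proof.* Adding the inequalities (3) for two solutions $q,q'$ gives $(1-\rho)\|q-q'\|^2\le0$. This proves uniqueness. For $p\in F$, put
$$a_n=\sum_iw_i\|u_n^i-p\|^\nu\ge\|x_n-p\|^\nu.$$
We also use the following quantities, which do not depend on $p$:
$$e_n^i=\|u_n^i-T_{i,n}u_n^i\|,\qquad\zeta_n=\sum_iw_i(e_n^i)^\nu,\qquad d_n=\sum_iw_i\|u_n^i-x_n\|.$$

*Step 1. We estimate the accumulated residuals.* Fix $p\in F$, and let $\rho'=(1+\rho)/2$ and
$$D_n=\max\Big\{1,\ \frac{2\|f(p)-p\|}{1-\rho},\ \max_{l\le n}a_l^{1/\nu}\Big\}.$$
Then $\|f(x_n)-p\|\le\rho'D_n$. By convexity, $\|u_n^i-p\|\le D_n$ for $0\le n\le i$.

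For $n\ge i$, the sequence $\{u_n^i\}$ satisfies (9) with $T=T_i$, $t_n=\alpha_n+\gamma_n\to0$, and $y_n$ a convex combination of $f(x_n)$ and $x_n$. Proposition 7 and (8) give, for each $i$,
$$\|u_n^i-p\|\le2D_n,\qquad e_n^i\le6D_n,\qquad\frac{e_n^i+\|u_{n+1}^i-u_n^i\|}{D_n}\to0. \tag{19}$$

Choose $s$ with $\max\{s_0,\theta\}<s<\nu$. Since $t_n^\theta=O(\alpha_n)$ and $e_n^i=0$ for $n<i$, Lemma 6 gives
$$\sum_{n=l}^m(e_n^i)^s\le KD_m^s\Big(1+\sum_{n=l}^m\alpha_n\Big),$$
with $K$ independent of $i,l,m$. Consequently,
$$\sum_{n=l}^m\zeta_n\le\varepsilon_lD_m^\nu\Big(1+\sum_{n=l}^m\alpha_n\Big),\qquad\varepsilon_l=K\sum_iw_i\sup_{n\ge l}\Big(\frac{e_n^i}{D_n}\Big)^{\nu-s}. \tag{20}$$
By (19) and dominated convergence, $\varepsilon_l\downarrow0$.

*Step 2. The iterates are bounded.* From (18) and (4),
$$a_{n+1}\le\beta\bar a_n+(1-\beta-\alpha_n)a_n+\alpha_n(\rho'D_n)^\nu+\zeta_n.$$
Choose $j$ with $(\rho')^\nu+K_\beta\varepsilon_j\le1$. If $D_n\to\infty$, then $\rho'D_N\ge D_j$ for all large $N$. Lemma 5(ii), with $M=(\rho'D_N)^\nu$ and $\varepsilon=\varepsilon_jD_N^\nu$, then gives $a_{N+1}\le D_N^\nu$. Thus $D_{N+1}=D_N$ for all large $N$, a contradiction.

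Hence $\{D_n\}$ is bounded. By (19), the $u_n^i$ are uniformly bounded, and for each $i$,
$$u_{n+1}^i-u_n^i\to0,\qquad u_n^i-T_iu_n^i\to0. \tag{21}$$

*Step 3. We derive a recursion for every $p\in F$.* Put $b=(1-\rho)/2$ and
$$\chi_n(p)=\langle f(p)-p,J_\nu(x_n-p)\rangle.$$
We claim that, for any $P,\epsilon>0$ and all sufficiently large $n$,
$$\widehat a_{n+1}\le(1-b\alpha_n)\widehat a_n+\alpha_n\big(\nu\chi_n(p)-Pd_n+\epsilon\big)+\zeta_n. \tag{22}$$

Write
$$u_{n+1}^i=\big[\alpha_nu_n^i+\beta\bar u_n^i+\gamma_nx_n+\delta_nT_{i,n}u_n^i\big]+\alpha_n(f(x_n)-u_n^i).$$
The bracket is a convex combination containing the terms $(\beta/2)u_n^i$ and $\gamma_nx_n$. Apply Lemma 3(i) to these two terms, and Lemma 2(i) to the term outside the bracket. Averaging over $i$ and using (4), (7), and the convexity of $g$, we get
$$\widehat a_{n+1}-\widehat a_n\le\nu\alpha_nQ_n+\zeta_n-\frac\beta2\gamma_ng(d_n), \tag{23}$$
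where $Q_n=\sum_iw_i\langle f(x_n)-u_n^i,J_\nu(u_{n+1}^i-p)\rangle$.

Consider a subsequence along which $d_n\to0$. Along it, (21) gives $u_{n+k}^i-x_n\to0$ for all fixed $i$ and $k\in\mathbb Z$. Decompose
$$f(x_n)-u_n^i=(f(x_n)-f(p))+(f(p)-p)-(u_{n+1}^i-p)+(u_{n+1}^i-u_n^i).$$
Lemma 2(ii), (5), and dominated convergence show that, along this subsequence,
$$Q_n\le\chi_n(p)-(1-\rho)\|x_n-p\|^\nu+o(1),\qquad\widehat a_n\le2\|x_n-p\|^\nu+o(1).$$

Therefore the bounded sequence
$$\Xi_n=\nu Q_n+b\widehat a_n-\nu\chi_n(p)+Pd_n$$
has nonpositive upper limit along every such subsequence. So there is $d>0$ such that $\Xi_n\le\epsilon$ for all large $n$ with $d_n\le d$. For large $n$ with $d_n>d$, condition (ii) gives $\alpha_n\Xi_n\le\frac\beta2\gamma_ng(d_n)$. In both cases, (23) implies (22).

*Step 4. We pass to means.* For a free ultrafilter $\mathcal U$ on the nonnegative integers, define
$$\mathfrak m_1(\varphi_n)=\lim_{m\to\mathcal U}\frac{\sum_{n=0}^m\alpha_n\varphi_n}{\sum_{n=0}^m\alpha_n},\qquad\mathfrak m_2(\varphi_n)=\lim_{m\to\mathcal U}\sum_{n=0}^mb\alpha_n\varphi_n\prod_{k=n+1}^m(1-b\alpha_k).$$
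Since $\sum\alpha_n=\infty$, these are means that vanish on null sequences.

For $\mathfrak m_1$, sum (22) from $l$ to $m$ and divide by $\sum_{n=0}^m\alpha_n$. For $\mathfrak m_2$, iterate (22) from $l$ to $m$. By (20) and Lemma 5(i), the terms $\zeta_n$ contribute $O(\varepsilon_l)$ in either limit. Letting $m\to\mathcal U$, then $l\to\infty$, and then $\epsilon\to0$, we obtain
$$b\,\mathfrak m_1(\|x_n-p\|^\nu)+P\,\mathfrak m_1(d_n)\le\nu\,\mathfrak m_1(\chi_n(p)), \tag{24}$$
$$b\lim_{m\to\mathcal U}\|x_{m+1}-p\|^\nu+P\,\mathfrak m_2(d_n)\le\nu\,\mathfrak m_2(\chi_n(p)) \tag{25}$$
for all $p\in F$ and $P>0$.

As $P$ is arbitrary, $\mathfrak m_k(d_n)=0$ for $k=1,2$. Hence
$$\mathfrak m_k(\|x_n-z\|^\nu)=\mathfrak m_k(\|u_n^i-z\|^\nu),\qquad\forall z\in C,\ i\ge0.$$
By (21) and Proposition 8, the minimizer $z_k$ of this function is fixed by every $T_i$. By (17) and Lemma 2(ii), it also satisfies $\mathfrak m_k(\chi_n(z_k))\le0$.

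*Step 5. We identify the limit.* Fix one ultrafilter and put $q=z_1$. Taking $p=q$ in (24) gives $\mathfrak m_1(\|x_n-q\|^\nu)=0$. Inequality (24) then yields
$$\langle f(p)-p,J_\nu(q-p)\rangle=\mathfrak m_1(\chi_n(p))\ge0,\qquad\forall p\in F.$$
The set $F$ is convex by Proposition 8. Replace $p$ by $q+t(p-q)$, divide by $t^{\nu-1}$, and let $t\downarrow0$. This shows that $q$ solves (3).

Now let $\mathcal U$ be arbitrary. Taking $p=z_2$ in (25) shows that $x_{m+1}$ converges along $\mathcal U$ to a point of $F$. Together with (3), this gives $\limsup_n\chi_n(q)\le0$. Hence (25), with $p=q$, shows that $x_{m+1}\to q$ along every free ultrafilter. Thus $x_n\to q$. □

We return to problem (2). Call $A:C\to X$ *admissible of order $\nu$* if, for some $L>0$ and $\eta\ge0$, the mapping $A$ is $L$-Lipschitz, $A+N_C$ satisfies (1), and
$$\eta L^{\nu-1}<1.$$
Every Lipschitz accretive mapping is admissible, with $\eta=0$. The next lemma shows that the bound on $\kappa$ in Theorem 9 places no further restriction on $\eta$.

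**Lemma 10.** *Let $\Pi_C$ be a sunny nonexpansive retraction of $X$ onto $C$, let $A$ be admissible of order $\nu$, and let $\kappa>0$.*

(i) *For each $\lambda>0$, the resolvent $R_\lambda=(I+\lambda(A+N_C))^{-1}$ is a single-valued mapping of $X$ into $C$, and $\mathrm{Fix}(R_\lambda)=\mathrm{VI}(C,A)$. It is $(\nu,\kappa)$-nonexpansive on $C$ if $\nu\eta\lambda^{1-\nu}\le\kappa^\nu$.*

(ii) *If $X$ is $\nu$-uniformly smooth, there is an explicit $(\nu,\kappa)$-nonexpansive mapping $T:C\to C$ with $\mathrm{Fix}(T)=\mathrm{VI}(C,A)$. The number of evaluations of $A$ and $\Pi_C$ needed to compute $Tx$ depends only on $\nu,\kappa,c_X$, and $\eta L^{\nu-1}$.*

*Proof.* (i) Put $\mathcal A=A+N_C$ and $\vartheta=(\eta L^{\nu-1})^{1/\nu}<1$. For $\xi\in\mathcal Av$ and $\xi'\in\mathcal Av'$, write $V=v-v'$, $Y=\xi-\xi'$, and $U=V+\lambda Y$. Since $N_C$ is accretive,
$$-\langle Y,J_\nu V\rangle\le\min\{L\|V\|^\nu,\eta\|Y\|^\nu\}\le\vartheta\|V\|^{\nu-1}\|Y\|.$$
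Hence
$$\|U\|\ge\|V\|-\vartheta\lambda\|Y\|\ge\|V\|-\vartheta(\|U\|+\|V\|).$$
So every $R_\lambda$ is single-valued and $H$-Lipschitz on its domain, where $H=(1+\vartheta)/(1-\vartheta)$.

For $\lambda\le\lambda_0:=1/(2L)$, the point $R_\lambda x$ exists as the fixed point of the contraction $y\mapsto\Pi_C(x-\lambda Ay)$. Suppose that $R_\lambda$ is defined on $X$ and that $0\le H(1-\lambda/\lambda')\le1/4$. Then
$$\Phi(y)=R_\lambda\Big(\frac\lambda{\lambda'}x+\Big(1-\frac\lambda{\lambda'}\Big)y\Big) \tag{26}$$
is a $1/4$-contraction with fixed point $R_{\lambda'}x$. By repetition, all the resolvents are defined on $X$. Their fixed points are the zeros of $\mathcal A$.

Lemma 2(i) and (1) give
$$\|V\|^\nu\le\|U\|^\nu+\nu\eta\lambda^{1-\nu}\|\lambda Y\|^\nu.$$
Taking $v=R_\lambda x$ and $\lambda\xi=x-R_\lambda x$, and likewise for $x'$, proves (4).

(ii) We first claim that, for each $\lambda\ge\lambda_0$, a fixed number of evaluations turns any $y\in C$ into a point $y'\in C$ with
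$$\|y'-R_\lambda x\|\le\tfrac12\|y-R_\lambda x\|.$$
For $\lambda_0$, take $y'=\Pi_C(x-\lambda_0Ay)$. If the claim holds for $\lambda$, and $\lambda'$ is as in (26), three repetitions give $\|y'-\Phi(y)\|\le\frac18\|y-\Phi(y)\|$. Hence
$$\|y'-R_{\lambda'}x\|\le\Big(\frac5{32}+\frac14\Big)\|y-R_{\lambda'}x\|.$$
The claim follows, with a number of evaluations depending only on $H$ and $\lambda L$.

Choose $\lambda\ge\lambda_0$ and $\sigma\in(0,1/2]$ such that
$$\nu3^\nu(\lambda L)^{1-\nu}+c_X(4\sigma)^\nu\le\kappa^\nu, \tag{27}$$
and write $R=R_\lambda$. Given $x\in C$, apply the claim repeatedly, starting at $x$, to obtain $y\in C$ with $\|y-Rx\|\le\frac\sigma{8\lambda L}\|x-Rx\|$. Set
$$w=y+\frac{\lambda_0}\lambda(x-y)-\lambda_0Ay,\qquad v=\Pi_Cw,\qquad\xi=Av+\frac{w-v}{\lambda_0}\in\mathcal Av,$$
$$z=x-\lambda\xi,\qquad Tx=\Pi_Cz.$$

As functions of $y$, both $v$ and $z$ are $8\lambda L$-Lipschitz and equal $Rx$ at $y=Rx$. Thus $v$, $z$, and $Tx$ lie within $\sigma\|x-Rx\|$ of $Rx$. It follows that $\mathrm{Fix}(T)=\mathrm{Fix}(R)$ and $\|x-Rx\|\le2\|x-Tx\|$. Therefore
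$$\lambda\|\xi\|\le3\|x-Tx\|,\qquad\|z-v\|\le4\sigma\|x-Tx\|. \tag{28}$$

For a second point $x'$, we have $z-z'=x-x'-\lambda Y$. Lemmas 3(ii) and 2(i), together with (1), give
$$\begin{aligned}\|Tx-Tx'\|^\nu&\le\|V\|^\nu+\nu\langle x-x'-\lambda Y-V,J_\nu V\rangle+c_X\|z-z'-V\|^\nu\\&\le\|x-x'\|^\nu+\nu\eta\lambda\|Y\|^\nu+c_X\|(z-v)-(z'-v')\|^\nu.\end{aligned}$$
Since $\eta\le L^{1-\nu}$, inequalities (27) and (28) yield (4). □

**Theorem 11.** *Let $X$ be uniformly convex with a uniformly Gateaux differentiable norm, and let $\Pi_C$ be a sunny nonexpansive retraction of $X$ onto $C$. Let $1<\nu\le2$ and $0<\beta<1$. Suppose that the set $F$ in (2) is nonempty and that each of the operators*
$$I-G,\qquad I-S_i,\qquad A_i\qquad(i\ge0)$$
*is admissible of order $\nu$. The constants $L,\eta$ may vary from one operator to another.*

*Enumerate these operators. To each assign, with $\kappa=\kappa_0(\nu,\beta)$, a $(\nu,\kappa)$-nonexpansive resolvent from Lemma 10(i) or, if $X$ is $\nu$-uniformly smooth, the explicit mapping from Lemma 10(ii). Call the resulting mappings $T_0,T_1,\dots$.*

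*Then, for any contraction $f:C\to C$ and any parameters as in Theorem 9, the sequence $\{x_n\}$ defined by (18) converges strongly to the unique solution $q\in F$ of (3). In particular, $(q,\Pi_C(q-\mu_2B_2q))$ solves the GSVI.*

*Proof.* For a self-mapping $S$ of $C$, testing the variational inequality at $Sx$ shows that $\mathrm{VI}(C,I-S)=\mathrm{Fix}(S)$. By Lemma 10, $\bigcap_i\mathrm{Fix}(T_i)$ is therefore the set (2). Apply Theorem 9. □

**Example 12.**

(a) *The memory cannot simply be omitted.* Let $1<\nu<2$, and let $C=X$ be complex $\ell^2$, regarded as a real Hilbert space with unit vectors $\mathbf e_j$. Define
$$A\mathbf e_j=\big(-\tfrac12j^{-\nu}+\mathrm i\,j^{-1}\big)\mathbf e_j,\qquad j\ge1.$$
Hölder's inequality gives $\langle Ax,x\rangle\ge-\frac12\|Ax\|^\nu\|x\|^{2-\nu}$. Since $L=\sqrt5/2$, the operator $A$ is admissible of order $\nu$. It is not cohypomonotone with any constant, because $\langle A\mathbf e_j,\mathbf e_j\rangle/\|A\mathbf e_j\|^2\to-\infty$.

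Fix any $\lambda>0$. Let $T$ be the forward step $I-\lambda A$, the extragradient step $I-\lambda A(I-\lambda A)$, or the resolvent $R_\lambda$. Its $j$th eigenvalue has real part
$$1+\tfrac\lambda2j^{-\nu}+O(j^{-2}),$$
which exceeds $1$ for large $j$. For such $j$, take $f=0$ and $x_0=\mathbf e_j$. The hybrid Mann iteration
$$x_{n+1}=(1-\alpha_n)(\beta x_n+(1-\beta)Tx_n)$$
is then unbounded whenever $\alpha_n<1$ and $\alpha_n\to0$. In contrast, (18) converges for $T_i=R_\lambda$ when $\lambda$ is large.

(b) *Theorem 9 fails for $\nu=1$, however small $\kappa>0$ is.* On the Euclidean plane, let $T(s,t)=(s,\kappa|s|)$. The vector $v=Tx-Tx'$ satisfies $|v_2|\le\kappa\|v\|$. The vector $x-x'-v$ is vertical and has length at most $\|x-Tx\|+\|x'-Tx'\|$. Taking the inner product with $v$ proves (4) with $\nu=1$.

For $f\equiv(0,1)$, inequality (3) has no solution, since $(0,1)$ lies in the convex hull of $\mathrm{Fix}(T)$ but not in $\mathrm{Fix}(T)$.

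(c) *Some bound on $\kappa$ is necessary.* On $[0,1]$, let $T$ fix both endpoints and send each interior point to a farthest endpoint. Then (4) holds with $\kappa=2$, but (3) has no solution for $f\equiv1/2$.

**Remark 13.** Theorems 9 and 11 compare with the earlier results as follows.

(i) Every problem covered by Theorem 1 is covered by Theorem 11, with $\eta=0$. Theorem 11 also allows $A_i$ that are not accretive, and $S_i,G$ that are not pseudocontractive. For the GSVI, the hypothesis is placed on $I-G$, not on $B_1$ and $B_2$ separately.

(ii) Theorem 9 and the resolvent form of Theorem 11 need only a uniformly Gateaux differentiable norm in place of 2-uniform smoothness. The nonexpansive mappings of [1, Theorems 24, 28, 31, and 33] can be inserted directly into (18). No convergence of $\{S_n\}$ is assumed.

(iii) Compared with [3], the mappings need not be nonexpansive or even quasi-nonexpansive. The class of spaces and the asymptotic conditions on $\{\alpha_n\}$ are the same.

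(iv) For $\nu=2$ in Hilbert space, admissibility is the range $\eta L<1$ of [9]. Theorem 11 extends this range to every order $\nu\in(1,2]$, to countable families, and to the Banach spaces above. By Example 12(a), the class is strictly larger already in Hilbert space.

(v) Scheme (18) differs from the schemes of [1]: it keeps one sequence per mapping and stores all earlier iterates. Unlike [8, 9], we prove no rate of convergence. The constant $\kappa_0$ has not been optimized.

## References

[1] L. C. Ceng, A. E. Al-Mazrooei, A. A. N. Abdou, and A. Latif, "Hybrid and relaxed Mann iterations for general systems of variational inequalities and nonexpansive mappings," *Abstract and Applied Analysis*, vol. 2013, Article ID 102820, 2013.

[2] G. Cai and S. Bu, "Convergence analysis for variational inequality problems and fixed point problems in 2-uniformly smooth and uniformly convex Banach spaces," *Mathematical and Computer Modelling*, vol. 55, pp. 538–546, 2012.

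[3] K. Aoyama and M. Toyoda, "Approximation of common fixed points of strongly nonexpansive sequences in a Banach space," arXiv:1804.10757.

[4] T. Suzuki, "Moudafi's viscosity approximations with Meir–Keeler contractions," *Journal of Mathematical Analysis and Applications*, vol. 325, pp. 342–352, 2007.

[5] C. E. Chidume and H. Zegeye, "Approximate fixed point sequences and convergence theorems for Lipschitz pseudocontractive maps," *Proceedings of the American Mathematical Society*, vol. 132, pp. 831–840, 2004.

[6] P. L. Combettes and T. Pennanen, "Proximal methods for cohypomonotone operators," *SIAM Journal on Control and Optimization*, vol. 43, pp. 731–742, 2004.

[7] H. H. Bauschke, W. M. Moursi, and X. Wang, "Generalized monotone operators and their averaged resolvents," *Mathematical Programming*, vol. 189, pp. 55–74, 2021.

[8] Y. Cai and W. Zheng, "Accelerated single-call methods for constrained min-max optimization," arXiv:2210.03096.

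[9] A. Alacaoglu, D. Kim, and S. J. Wright, "Revisiting inexact fixed-point iterations for min-max problems: stochasticity and structured nonconvexity," in *Proceedings of the International Conference on Machine Learning*, 2024.

[10] W. R. Mann, "Mean value methods in iteration," *Proceedings of the American Mathematical Society*, vol. 4, pp. 506–510, 1953.

[11] P. L. Combettes and L. E. Glaudin, "Quasinonexpansive iterations on the affine hull of orbits: from Mann's mean value algorithm to inertial methods," arXiv:1704.03563.

[12] M. Bravo and R. Cominetti, "Sharp convergence rates for averaged nonexpansive maps," arXiv:1606.05300.

[13] A. Kiselev, F. Nazarov, and A. Volberg, "Global well-posedness for the critical 2D dissipative quasi-geostrophic equation," *Inventiones Mathematicae*, vol. 167, pp. 445–453, 2007.

[14] S. Reich, "Strong convergence theorems for resolvents of accretive operators in Banach spaces," *Journal of Mathematical Analysis and Applications*, vol. 75, pp. 287–292, 1980.

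[15] W. Takahashi and Y. Ueda, "On Reich's strong convergence theorems for resolvents of accretive operators," *Journal of Mathematical Analysis and Applications*, vol. 104, pp. 546–553, 1984.

[16] G. Pierra, "Decomposition through formalization in a product space," *Mathematical Programming*, vol. 28, pp. 96–115, 1984.

[17] M. V. Solodov and B. F. Svaiter, "A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator," *Set-Valued Analysis*, vol. 7, pp. 323–345, 1999.

[18] W. Takahashi, *Nonlinear Functional Analysis*, Yokohama Publishers, Yokohama, 2000.

[19] H. K. Xu, "Inequalities in Banach spaces with applications," *Nonlinear Analysis*, vol. 16, pp. 1127–1138, 1991.
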